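# Universality of Edge Dynamics and Exact Conditions for Consensus on All Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which edge controllers bring identical linear agents to consensus on every connected undirected graph, for all positive edge weights. We prove that the edge dynamics is universal. If the incidence matrix is replaced by any rational matrix without zero columns, the resulting system is reproduced exactly on an invariant subspace of a finite network. The graph depends only on that matrix, and the edge controllers may be nonlinear and different from each other. Consensus on all graphs is therefore equivalent to a convergence problem in which no graph appears. Three consequences follow. For linear gains drawn from the strictly positive combinations of finitely many matrices, consensus on all graphs is equivalent to stability of one matrix together with a frequency-wise multiplier test. For globally Lipschitz edge laws vanishing at zero, and agents without poles in the open right half plane, multipliers give the exact worst-case noise gain over all networks. For polynomial edge laws, every oscillation predicted by the describing function occurs in some network.

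## I. Introduction

Multi-agent systems (MASs) such as vehicle formations and power networks are often assembled from controllers that were designed before the network was known. For identical linear agents on an undirected graph, the usual consensus protocol is

$$u_i=-\sum_{j\in\mathcal N_i}a_{ij}\,\phi_{ij}(x_i-x_j),\qquad i=1,\dots,N, \tag{1}$$

where $\mathcal N_i$ is the set of neighbors of agent $i$, $a_{ij}=a_{ji}>0$ are weights, and $\phi_{ij}=\phi_{ji}$ is an odd control law attached to the edge.

Building on the edge Laplacian of [2], Nguyen [1] showed that consensus design with a common linear gain $K$ is equivalent to stabilizing the dynamics of the edge differences. He proposed to design $K$ locally, so that neither the graph nor the coupling strength has to be known. This raises the question of which edge controllers work on every graph and at every strength.

For a common linear gain the Laplacian can be diagonalized, and the answer is that $A-\gamma BK$ must be Hurwitz for all $\gamma>0$. This is achievable for stabilizable, neutrally stable agents [3]. It is impossible for triple integrators [4], so Theorem 3 of [1] needs further assumptions.

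Diagonalization is lost when edges use different gains or nonlinear laws. For such problems, and for heterogeneous agents, there are sufficient conditions based on passivity [5], convex hulls of frequency responses [6], matrix phases [7] and passivity indices [8], [9]. Converse theorems in robust control obtain necessity by letting a component range over a large class [10], or by enlarging its dimension [11], [12]. In a network, however, the components are given and only the wiring varies. Incidence matrices are very special, and one might expect them to provide stability that such tests cannot detect.

The first contribution of this paper is that they provide none. *Every rational matrix without zero columns acts as the incidence matrix of a finite network, exactly and for all edge laws at once* (Theorem 1). This extends the design equivalence of [1] to arbitrary families of continuous edge laws (Theorem 2). To our knowledge, no such realization theorem was known. The synchrony and antisynchrony subspaces of [13] are the closest objects we know, and there each agent follows a signed copy of one trajectory. Here each agent follows a rational combination of several.

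The second contribution is a set of exact design conditions. Theorem 3 characterizes the finitely generated open cones of linear gains that can be mixed freely on any graph. Theorem 4 computes the worst-case noise gain of Lipschitz edge laws, for agents without exponentially unstable modes. Corollary 1 treats describing functions of polynomial laws.

Section II states the realization theorem and the design equivalence. Section III constructs the network. Section IV derives the design conditions and gives an example, and Section V concludes.

## II. Edge Dynamics and Design Equivalence

### A. Preliminaries

Graphs are finite, simple, connected and undirected, with $N\ge2$ nodes. Each edge $e$ is given an orientation. The column $E_e$ of the incidence matrix $E$ has $+1$ at the head of $e$ and $-1$ at its tail. We write $\mathbf 1$ for a vector of ones and $\otimes$ for the Kronecker product.

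The agents are

$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\ u_i\in\mathbb R^m .$$

A *library* $\Phi$ is any set of continuous maps $\mathbb R^n\to\mathbb R^m$. A *network over* $\Phi$ consists of a graph, weights $a_e>0$ and laws $\phi_e\in\Phi$. Its closed loop is

$$\dot x=(I\otimes A)x-\sum_e a_e(E_e\otimes B)\,\phi_e\big((E_e^T\otimes I)x\big). \tag{2}$$

For odd laws the orientation is irrelevant and (2) is the protocol (1). Oddness will not be needed.

**Definition 1.** A network *reaches consensus* if every maximal solution exists for all $t\ge0$ and satisfies $x_i-x_j\to0$ for all $i,j$. A library is *compatible* if every network over it reaches consensus.

### B. Edge Dynamics

The edge differences $z=(E^T\otimes I)x$ obey a closed equation whose coupling is the edge Laplacian $E^TE$ times the weights. We now replace $E$ by an arbitrary matrix $C=[c_1,\dots,c_M]\in\mathbb Q^{d\times M}$ with nonzero columns. For $w_k>0$ and $\phi_k\in\Phi$, consider

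$$\dot\xi=(I_d\otimes A)\xi-\sum_{k=1}^M w_k(c_k\otimes B)\,\phi_k(z_k),\qquad z_k=(c_k^T\otimes I)\xi. \tag{3}$$

We call (3) a *generalized edge dynamics*. The role of the edge Laplacian is played by $C^TC$, which has no sign pattern or diagonal dominance.

### C. Design Equivalence

**Theorem 1 (Realization).** *Let $C\in\mathbb Q^{d\times M}$ have nonzero columns. There are a graph, a partition of its edges into nonempty classes $\mathcal E_1,\dots,\mathcal E_M$, a matrix $U\in\mathbb Q^{N\times d}$ and an integer $g\ge1$ such that, for each $k$,*

$$E_e^TU=c_k^T\quad(e\in\mathcal E_k),\qquad \sum_{e\in\mathcal E_k}E_e=g\,Uc_k. \tag{4}$$

The proof is given in Section III. Multiplying the second identity by $U^T$ shows that

$$U^TUc_k=g^{-1}|\mathcal E_k|\,c_k. \tag{5}$$

**Theorem 2 (Design equivalence).** *For any $(A,B)$, a library $\Phi$ is compatible if and only if, in every generalized edge dynamics (3) over $\Phi$, every maximal solution exists for all $t\geq0$ and has $z_k\to0$ for all $k$.*

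*Proof.* Sufficiency follows by taking $C=E$.

For necessity, use the graph of Theorem 1, with the law $\phi_k$ and the weight $w_k/g$ on $\mathcal E_k$. Let $\xi$ solve (3) and put $x=(U\otimes I)\xi$. By the first identity in (4), every edge of class $k$ has difference $z_k$. By the second, the coupling term in (2) equals

$$(U\otimes I)\sum_kw_k(c_k\otimes B)\phi_k(z_k).$$

Thus $x$ solves (2). If $\xi$ escapes in finite time, then some $z_k$ is unbounded, so $x$ escapes too. Otherwise consensus gives $z_k\to0$. ∎

**Remark 1.** The identities (4) involve neither the agents nor the laws. The same embedding therefore applies to dynamic, delayed and time-varying edge controllers, and in discrete time. If the $w_k$ are rational, repeating columns makes them equal. The network is then an unweighted graph with a single coupling strength, as in [1].

## III. Construction of the Network

### A. Balanced Masses

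We place $\rho(y)$ agents at each point $y$ of a lattice and join points that differ by a column of $C$. The second identity in (4) then requires the center of mass of each lattice line to be the point of that line nearest the origin. A rotation-invariant density has this property in the continuum. The task is to obtain it exactly, with nonnegative masses and a finite support without gaps.

A *configuration* consists of a lattice $\mathcal L\subset\mathbb Q^d$ with real span $V$, and a finite set $\mathcal C\subset\mathcal L\setminus\{0\}$ spanning $V$. We use the following terms.

- A *mass* is a finitely supported function $\rho:\mathcal L\to\mathbb R$, of either sign.
- A *flat* is a subspace $W$ spanned by a subset of $\mathcal C$. We write $\pi_W$ for the orthogonal projection onto $W$, and $\mathcal L_W=\mathcal L\cap W$. The pair $(\mathcal L_W,\mathcal C\cap W)$ is again a configuration.
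- A *slice* of $W$ is a coset of $\mathcal L_W$ in $\mathcal L$.

**Definition 2.** For $b\in V$, a mass is *$b$-balanced* if

$$\sum_{y\in y_0+\mathbb Zc}\langle y-b,c\rangle\rho(y)=0\qquad(y_0\in\mathcal L,\ c\in\mathcal C). \tag{6}$$

Its *defect* $\operatorname{def}_b\rho$ is the sum of the absolute values of the sums in (6), over all $c$ and all lines $y_0+\mathbb Zc$.

Under convolution, masses form a ring of Laurent polynomials. In this language, (6) is a quasi-invariance condition of the type studied in [14], although positivity is not at issue there.

Let $\delta_v$ be the unit mass at $v$, and let $\Delta_v=\delta_v-\delta_0$. We use three elementary facts.

- The convolution of a $b$-balanced mass and a $b'$-balanced mass is $(b+b')$-balanced.
- A mass is divisible by $\Delta_v^l$ exactly when its moments of order less than $l$ vanish on every line $y+\mathbb Zv$. Division by $\Delta_v$ is partial summation along these lines.
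- $\Delta_v$ and $\Delta_{v'}$ are coprime when $v$ and $v'$ are not parallel.

Unless stated otherwise, constants depend only on the configuration.

**Lemma 1 (Signed correction).** *There are a constant $D$ and linear maps $\Pi_b$, $b\in V$, such that the following hold for every mass $\rho$ supported in $|y|\le R$, with $R\ge1$.*

*(i) $\Pi_b\rho$ is $b$-balanced, is supported in $|y|\le DR$, and depends polynomially on $b$.*

*(ii) $\|\Pi_b\rho-\rho\|_1=O(R^D\operatorname{def}_b\rho)$, uniformly for $b$ in a bounded set.*

*Proof.* A *test function of order $p$* on a slice of $W$ is a linear combination of functions

$$\langle y-b,c\rangle\,\chi(y)\,f(\pi_W(y-b)),\qquad c\in\mathcal C\cap W. \tag{7}$$

Here $\chi$ is invariant under translation by $c$ and by $p!\mathcal L_W$, and $f$ is a polynomial of degree at most $p$ that is constant in the direction $c$. We extend test functions by zero off the slice. A test function is a polynomial of degree at most $p+1$ on each coset of $p!\mathcal L_W$. It is therefore killed by any $p+2$ differences with steps in $p!\mathcal L_W$.

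Call $\rho$ *$(j,p)$-balanced* if it annihilates all test functions of order $p$ for all flats of dimension $j$. For large $p$, a $(1,p)$-balanced mass is $b$-balanced, because $\chi$ can be the indicator of a line.

Given $j$ and $p$, we shall find $p'$ and a linear correction that turns $(j+1,p')$-balanced masses into $(j,p)$-balanced ones. For $j=\dim V$ the hypothesis is empty. Composing the corrections for $j=\dim V,\dots,1$ gives $\Pi_b$.

*Step 1: correction for one flat.* Fix $W$ of dimension $j$, and let $\mathcal L^\perp=\mathcal L\cap W^\perp$. By rationality, $\mathcal L_W+\mathcal L^\perp$ has finite index in $\mathcal L$. So the slices form finitely many orbits under $\mathcal L^\perp$, and these translations preserve test functions.

On a representative slice, a test function has the form $\Psi_{[y]}(\pi_W(y-b))$. Here $\Psi$ is a tuple of polynomials indexed by the cosets $[y]$ of $p!\mathcal L_W$, and it ranges over a finite-dimensional space independent of $b$. Choose a basis $\Psi^i$, with test functions $\psi^i$. Choose dual functionals $\Lambda_i$, defined on all tuples of degree at most $p+1$.

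In each coset choose finitely many points $y$ whose projections are interpolation nodes for degree $p+1$. Regard their Lagrange polynomials $\mathsf L_y$ as tuples with one nonzero entry. At these points set

$$\zeta_i(y)=\Lambda_i\big(\mathsf L_y(\cdot+\pi_Wb)\big),$$

and set $\zeta_i=0$ elsewhere. Then $\zeta_i$ has fixed finite support, is polynomial in $b$, and satisfies $\sum_y\zeta_i\psi^l=\delta_{il}$.

On this slice define $T\rho=\sum_i\big(\sum_y\psi^i\rho\big)\zeta_i$. Define $T$ on the other slices by translation by $\mathcal L^\perp$. Then $\rho-T\rho$ annihilates the test functions of order $p$ for $W$.

*Step 2: divisibility.* For each $c'\in\mathcal C\setminus W$ choose a nonzero vector

$$v_{c'}\in\mathcal L^\perp\cap(\mathbb Z\,p!c'+p!\mathcal L_W).$$

By passing to integer multiples, make any two parallel choices equal.

Fix $v=v_{c'}$ and a point $y$ on a slice $\Sigma$. There is a test function $\psi$ on $\Sigma$ such that $(T\rho)(y+sv)$ is the pairing of $\rho$ with $\psi(\cdot-sv)$, for every $s\in\mathbb Z$. Hence $\sum_ss^l(T\rho)(y+sv)$ is the pairing of $\rho$ with the function that equals $s^l\psi(\cdot-sv)$ on $\Sigma+sv$ and vanishes elsewhere.

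The index $s$ is an affine function that is constant along $W$. So this is a test function of order $p'$ for the flat $W'=W+\mathbb Rc'$, provided that

$$p'\ge p+l,\qquad p'!\mathcal L_{W'}\subset p!\mathcal L_W+\mathbb Zv.$$

For $p'$ large enough, these moments therefore vanish for all $l<|\mathcal C|(2p+4)$. By coprimality, $T\rho$ is divisible by

$$F=\prod_{c'\in\mathcal C\setminus W}\Delta_{v_{c'}}^{2p+4}.$$

*Step 3: separating the flats.* Let $\mathfrak a$ be the ideal generated by the $\Delta_u$ with $u\in p!\mathcal L_W$. The choice of $v_{c'}$ gives $\Delta_{v_{c'}}\in(\Delta_{p!c'})+\mathfrak a$. By the binomial theorem, $F$ is congruent modulo $\mathfrak a^{p+2}$ to a fixed mass $F'$ that is divisible by every $\Delta_{p!c'}^{p+2}$. Put

$$\rho_W=F'*(T\rho/F).$$

Since $\rho_W-T\rho\in\mathfrak a^{p+2}$, the mass $\rho-\rho_W$ annihilates the test functions for $W$. Every other flat of dimension $j$ contains some $c'\notin W$, so $\rho_W$ annihilates its test functions. Thus $\rho-\sum_W\rho_W$ is $(j,p)$-balanced.

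*Step 4: bounds.* All these operations are polynomial in $b$ and keep the support within radius $O(R)$, independently of $b$.

Now let $b$ be bounded. The pairing of $\rho$ with (7) is a combination of the sums in (6), with coefficients $O(R^p)$. Each division by $\Delta_v$ multiplies the $\ell_1$ norm by $O(R)$. So each correction, and the change it makes in the defect, is at most a fixed power of $R$ times the defect, up to a constant. This proves (ii). ∎

In particular, $\kappa_\beta=\Pi_\beta\delta_0$ is $\beta$-balanced, has support in a fixed finite set, and is polynomial in $\beta$. By (ii), $\kappa_0=\delta_0$.

### B. Nonnegative Masses

**Lemma 2.** *For every configuration there are constants $D,r_0$ and $\varepsilon\in(0,1)$ such that the following hold for all $b\in V$.*

*(i) If $x\in\mathcal L$ and $r_0\le r\le|x-b|$, there is a $b$-balanced mass $\nu$ with $\nu(x)\ge1$ and $\|\nu\|_1\le r^D$ such that*

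$$\nu(y)\ne0\ \Rightarrow\ |y-x|\le r\ \text{ and }\ |y-b|^2\le|x-b|^2+r^2,$$

$$\nu(y)<0\ \Rightarrow\ |y-b|^2\le|x-b|^2-\varepsilon r^2.$$

*(ii) If $R\ge r_0$, there is a $b$-balanced mass $\rho\ge0$ supported in $|y-b|\le DR$, with $\|\rho\|_1\le R^D$ and $\rho\ge1$ on $|y-b|\le R$.*

*Proof.* We use induction on $\dim V$. The case $V=\{0\}$ is trivial.

(i) Let $\lambda$ be a large constant, chosen below. We write $\alpha$ for constants that do not depend on $\lambda$. By the pigeonhole principle, there is $\tau=r\lambda^{-i}$, with $1\le i\le|\mathcal C|+1$, such that none of the numbers $|\langle x-b,c\rangle|$ lies in $(\tau,\lambda\tau]$. Taking $r_0$ large makes $\tau$ as large as the induction hypothesis requires.

Let $W$ be spanned by those $c\in\mathcal C$ with $|\langle x-b,c\rangle|\le\tau$. Then $|\pi_W(x-b)|\le\alpha\tau$. Since $\tau\le|x-b|/\lambda$, we have $W\ne V$ when $\lambda>\alpha$.

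Apply (ii) to $\mathcal L_W$. This gives a mass $\rho\ge0$ on $\mathcal L_W$ that is balanced at $\pi_W(b-x)$ and has $\rho(0)\ge1$. Its support has radius at most $\alpha\tau$, and its norm is polynomially bounded in $\tau$. Let $\kappa_\beta$ be the family from Lemma 1 for $\mathcal L_W$, and choose $p\geq2$ so that its degree is at most $p-2$.

For $c\in\mathcal C\setminus W$ put $h_c=\pm\lceil\tau\rceil c$, with the sign chosen so that $\langle x-b,h_c\rangle<-\lambda\tau^2$. For a multi-index $\mathbf i=(i_c)$ with $0\le i_c\le p$, put $h_{\mathbf i}=\sum_ci_ch_c$. Define

$$\nu=\sum_{\mathbf i}\Big[\prod_c(-1)^{i_c}\binom p{i_c}\Big]\;\delta_{x+h_{\mathbf i}}*\rho*\kappa_{-\pi_Wh_{\mathbf i}}. \tag{8}$$

Each term satisfies (6) for $c\in W$, since $\rho*\kappa_{-\pi_Wh_{\mathbf i}}$ is balanced at $\pi_W(b-x-h_{\mathbf i})$.

For $c\notin W$, translation by $h_c$ preserves each line $y_0+\mathbb Zc$. So the sum (6) for a term of (8), without its coefficient, is a polynomial of degree at most $p-1$ in $i_c$. The alternating binomial coefficients kill it. Hence $\nu$ is $b$-balanced.

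A point in the support of a term is $y=x+h_{\mathbf i}+u$, with $u\in W$ and $|u|,|y-x|\le\alpha\tau$. Therefore

$$|y-b|^2-|x-b|^2\le2\langle x-b,h_{\mathbf i}\rangle+\alpha\tau^2.$$

For large $\lambda$, this is at most $r^2$ when $\mathbf i=0$ and at most $-\tau^2$ otherwise, and $|y-x|\le r$. The term with $\mathbf i=0$ is $\delta_x*\rho\ge0$, and no other term meets $x$. The norm of $\nu$ is polynomially bounded in $r$. This proves (i), with $\varepsilon=\lambda^{-2|\mathcal C|-2}$.

(ii) After a lattice translation, $b$ lies in a fixed bounded set. Choose a smooth $f\ge0$ that equals $2$ on $[0,1]$ and vanishes on $[2,\infty)$. Put $\rho_0(y)=f(|y-b|^2/R^2)$.

Along a real line in the direction $c$, the function $\langle y-b,c\rangle\rho_0(y)$ is odd about the point nearest $b$, so its integral is zero. Its $l$th derivative has $L_1$ norm $O(R^{2-l})$. Poisson summation gives $\operatorname{def}_b\rho_0=O(R^{-l})$ for every $l$. By Lemma 1, $\rho=\Pi_b\rho_0$ is balanced, has support of radius $O(R)$, and satisfies

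$$\|\rho-\rho_0\|_1=O(R^{-l})\quad\text{for every }l. \tag{9}$$

We now remove the negative values. For every $x$ with $|x-b|>R$ and $\rho(x)<0$, add $|\rho(x)|$ times the mass from (i) with $r=|x-b|$. Do this simultaneously for all such $x$.

Let $R_1$ be the largest value of $|x-b|$ among these points. After the addition, $\rho\ge0$ outside the ball about $b$ of radius $\max(R,\sqrt{1-\varepsilon}\,R_1)$. The added norm is at most a fixed power of $R$ times $\|\rho-\rho_0\|_1$, so (9) still holds.

After a number of rounds that is bounded independently of $R$, we have $\rho\ge0$ on $|y-b|>R$. For large $R$, (9) gives $\rho\ge1$ on $|y-b|\le R$. The bounds on the support and the norm follow after enlarging $D$ and $r_0$. ∎

### C. Proof of Theorem 1

The support obtained in Lemma 2 may have gaps along lines. To fill them with finitely many points, we use a version of the perceptron cycling theorem [15].

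**Lemma 3.** *Let $\mathcal S$ be a finite subset of a Euclidean space, and let $\beta>0$. There is a constant $\alpha_0$ such that every sequence with*

$$y_{s+1}-y_s\in\mathcal S,\qquad |y_{s+1}|^2\le|y_s|^2+\beta$$

*satisfies $|y_s|\le|y_0|+\alpha_0$.*

*Proof.* We use induction on the dimension, the case of dimension zero being trivial. Let $\lambda$ be large, and let $\alpha$ denote constants that depend on $\mathcal S$ and $\beta$ but not on $\lambda$.

Let $y$ be a term with $|y|\ge\lambda^{|\mathcal S|+1}$. Choose $\tau\in\{1,\lambda,\dots,\lambda^{|\mathcal S|}\}$ so that no $|\langle y,h\rangle|$, $h\in\mathcal S$, lies in $(\tau,\lambda\tau]$. The steps with $|\langle y,h\rangle|\le\tau$ span a subspace $W$ with $|\pi_Wy|\le\alpha\tau<|y|$. So $W$ is a proper subspace.

As long as only these steps are used, the induction hypothesis applies to the projections onto $W$. Each term $y'$ so reached satisfies

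$$|y'-y|\le\alpha\tau,\qquad |y'|^2\le|y|^2+\alpha\tau.$$

Suppose another step $h$ is then taken. Since $2\langle y',h\rangle\le\beta$, we have $\langle y,h\rangle\le\alpha\tau$, and hence $\langle y,h\rangle<-\lambda\tau$. It follows that

$$|y'+h|^2\le|y|^2-2\lambda\tau+\alpha\tau<|y|^2.$$

Thus, from any term of large norm, the sequence stays within a fixed distance until it reaches a term of smaller norm. This proves the bound. ∎

*Proof of Theorem 1.* Let $\mathcal C$ be the set of columns of $C$, and let $\mathcal L$ be the lattice they generate. Take $b=0$. Let $\rho$ be the mass from Lemma 2(ii) with $R=r_0$. For $|x|>r_0$, let $\nu_x$ be the mass from Lemma 2(i) with $r=r_0$.

*Step 1: the sites.* Let $S$ be the smallest set that contains the support of $\rho$ and has the following two properties.

- If $y\in S$, $h\in\pm\mathcal C$ and $\langle y,h\rangle\le0$, then $y+h\in S$.
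- If $x\in S$ and $|x|>r_0$, then the support of $\nu_x$ lies in $S$.

Both kinds of move use finitely many steps and raise $|y|^2$ by a bounded amount. By Lemma 3, $S$ is finite. By the first property, $S$ meets each line $y+\mathbb Zc$ in consecutive points, and every $y\in S$ has $y+c$ or $y-c$ in $S$.

Go through the points $x\in S$ with $|x|>r_0$ in order of increasing norm, adding to $\rho$ a small positive multiple of $\nu_x$. The negative values of $\nu_x$ occur at points of $S$ of smaller norm, where $\rho$ is already positive. We obtain a $0$-balanced mass that is positive on $S$ and zero elsewhere. The equations (6) have rational coefficients, so we may take this mass to be integer valued.

*Step 2: the edges.* Define

$$f_k(y)=\sum_{s\ge1}\langle y+sc_k,c_k\rangle\rho(y+sc_k)=-\sum_{s\le0}\langle y+sc_k,c_k\rangle\rho(y+sc_k).$$

The inner product increases strictly with $s$. So $f_k(y)>0$ when $y$ and $y+c_k$ both lie in $S$. Since $S$ has no gaps, $f_k(y)=0$ otherwise. Moreover,

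$$f_k(y-c_k)-f_k(y)=\langle y,c_k\rangle\rho(y). \tag{10}$$

Choose $g$ so that $gf_k(y)/\rho(y')$ is an integer for all $k$ and all $y,y'\in S$. For a large integer $J$, place $M$ groups of $J\rho(y)$ agents at each site $y$.

Whenever $y,y+c_k\in S$, join group $i$ at $y$ to group $k-i$ (mod $M$) at $y+c_k$ by a simple bipartite graph with $Jgf_k(y)$ edges that is regular on each side. Such a graph exists for large $J$. Orient these edges toward $y+c_k$ and put them in $\mathcal E_k$. The group numbers prevent parallel edges.

Let the row of $U$ for an agent at $y$ be $y^T$. The first identity in (4) is immediate. An agent at $y$ is the head of $gf_k(y-c_k)/\rho(y)$ edges of class $k$ and the tail of $gf_k(y)/\rho(y)$ such edges. So (10) gives the second identity.

Every agent meets an edge of every class. Any connected component therefore satisfies the theorem. ∎

## IV. Exact Design Conditions

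### A. Independently Chosen Linear Gains

Suppose that each edge chooses its own gain, $\phi_e(z)=K_ez$, from the cone

$$\mathcal K=\Big\{\sum_{k=1}^q\alpha_kK_k:\ \alpha_1,\dots,\alpha_q>0\Big\}.$$

The matrices $K_k$ could, for example, be LQR gains for different local performance indices. Put $F_0=j\omega I-A$ and $F_k=BK_k$ for $k\ge1$.

**Theorem 3.** *The following statements are equivalent.*

*(i) $\mathcal K$ is compatible.*

*(ii) $I\otimes A-\sum_kZ_k\otimes BK_k$ is Hurwitz for all Hermitian positive definite $Z_1,\dots,Z_q$ of any common size.*

*(iii) $A-B\sum_kK_k$ is Hurwitz. In addition, for every $\omega\in\mathbb R$ and every nonzero subspace $\mathcal V\subset\mathbb C^n$, there is $P\in\mathbb C^{n\times n}$ such that the forms*

$$\operatorname{Re}\,v^*PF_kv,\qquad k=0,\dots,q, \tag{11}$$

*are nonnegative on $\mathcal V$ and do not all vanish on $\mathcal V$.*

*Proof.* (ii)⇒(i). The closed-loop matrix is $I\otimes A-\sum_kL_k\otimes BK_k$. Each $L_k$ is the Laplacian of a connected weighted graph, so it is positive definite on $\mathbf 1^\perp$.

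(i)⇒(ii). Passing to the real form, which is similar to $Z_k\oplus\bar Z_k$, we may assume that the $Z_k$ are real. For small $\epsilon>0$ put

$$K_k'=K_k+\epsilon\sum_lK_l\in\mathcal K,\qquad Z_k'=Z_k-\frac{\epsilon}{1+q\epsilon}\sum_lZ_l\succ0.$$

Then $\sum_kZ_k'\otimes BK_k'=\sum_kZ_k\otimes BK_k$.

The convex cone generated by the matrices $cc^T$ with $c$ rational is dense in the positive semidefinite cone, so it contains the interior of that cone. Each $Z_k'$ is therefore a finite sum of terms $w\,cc^T$ with $w>0$. The matrix in (ii) is thus the matrix of a system (3) in which $C$ has full row rank. Theorem 2 shows that it is Hurwitz.

(ii)⇔(iii). The positive definite tuples of a given size form a connected set containing $Z_k=I$. So (ii) holds exactly when $A-B\sum_kK_k$ is Hurwitz and no tuple has an imaginary eigenvalue.

An eigenvector for $j\omega$ is a matrix $Y\ne0$ with $F_0Y+\sum_kF_kYZ_k^T=0$. Multiplying by $Y^*$ gives

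$$\sum_{k=0}^qF_kX_k=0, \tag{12}$$

where $X_0=YY^*$ and $X_k=YZ_k^TY^*$ are positive semidefinite with a common range $\mathcal V\neq\{0\}$.

Conversely, suppose such $X_k$ are given. Factor $X_0=YY^*$ with $Y$ injective, and write $X_k=YZ_k^TY^*$ with $Z_k\succ0$. Then (12) shows that $Y$ is an eigenvector.

Fix $\mathcal V$. The Hermitian tuples on $\mathcal V$ that solve (12) form a real subspace, whose orthogonal complement consists of the tuples of forms (11). By separation, this subspace misses the positive definite tuples exactly when its complement contains a nonzero positive semidefinite tuple. This is (iii). ∎

**Remark 2.** At most $n$ semidefinite feasibility problems are needed at each frequency. Start with $\mathcal V=\mathbb C^n$. After finding $P$, replace $\mathcal V$ by the common kernel of the forms (11) on $\mathcal V$. If the chain reaches $\{0\}$, every nonzero subspace is handled by the last member of the chain that contains it.

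The equivalence of (ii) and (iii) is close to known results on matrix pencils in noncommuting variables [11], [16]. The new implication is (i)⇒(ii).

**Remark 3.** For the finite library $\{K_1,\dots,K_q\}$, the same proof shows that (iii) is necessary for compatibility. Conversely, by continuity, (iii) excludes disagreement modes in the open right half plane. Only modes on the imaginary axis are left undecided.

### B. Nonlinear Edge Laws

In this subsection we first make the following assumptions.

- **A1:** $A$ has no eigenvalue with positive real part.
- **A2:** Every $\phi\in\Phi$ is globally Lipschitz, with $\phi(0)=0$.

Suppose the edge laws act on noisy measurements $y=x+\eta$, with $x(0)=0$. Let $\gamma^*$ be the supremum, over all networks over $\Phi$, of the $L_2$ gain from $\eta$ to $y$.

For $\sigma>0$, let $\mathcal H_\sigma=L_2(\mathbb R,e^{-2\sigma t}dt;\mathbb R^n)$. Let $G$ be causal convolution with $e^{At}B$, which is bounded in this weighted norm. A *multiplier* is a bounded, time-invariant linear operator $P$ on $\mathcal H_\sigma$, not necessarily causal, such that

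$$\langle Pz,G\phi(z)\rangle\ge0\qquad(z\in\mathcal H_\sigma,\ \phi\in\Phi). \tag{13}$$

Let $\theta_\sigma\in[0,1]$ be the distance in operator norm from $I$ to the set of multipliers.

**Theorem 4.** *Under A1 and A2, and for a nonempty library,*

$$\gamma^*=\sup_{\sigma>0}\,(1-\theta_\sigma^2)^{-1/2},$$

*where the value $+\infty$ is allowed.*

*Proof.* By causality, an $L_2$ gain bound holds on every interval $[0,T]$. Integrating against $e^{-2\sigma T}$ gives the same bound in each weighted norm. The converse follows by letting $\sigma\to0$. So it suffices to compute the worst-case gain for a fixed $\sigma$.

*Step 1: an a priori bound.* The loop equation is $y+\mathcal N(y)=\eta$, where

$$\mathcal N(y)=\sum_ea_eE_e\otimes G\phi_e\big((E_e^T\otimes I)y\big).$$

Let $\kappa\le1$ be the infimum of $\|y+\mathcal N(y)\|/\|y\|$ over all networks and all nonzero $y\in\mathcal H_\sigma^N$. The worst-case gain is $1/\kappa$.

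Indeed, a gain bound gives the a priori bound for $y$ supported in $[0,\infty)$, and then for all $y$ by time shifts and density. Conversely, if $\kappa>0$, scale the weights from zero to their values in small equal steps, as in [17]. At each step the small-gain theorem gives boundedness, and the a priori bound restores the gain $1/\kappa$.

*Step 2: $\kappa^2\ge1-\theta_\sigma^2$.* Let $P$ be a multiplier and let $v=\mathcal N(y)$. Summing (13) over the edges gives $\langle(I\otimes P)y,v\rangle\ge0$. Hence $\langle y,v\rangle\ge-\|I-P\|\,\|y\|\,\|v\|$, and therefore

$$\|y+v\|^2\ge(1-\|I-P\|^2)\|y\|^2.$$

*Step 3: separation.* For the reverse inequality we may assume $\theta_\sigma>0$. Fix $0<\theta<\theta_\sigma$. Let $\mathcal T$ be the convex cone of finite-rank operators

$$T=\sum_kw_k\,G\phi_k(z_k)\,\langle z_k,\cdot\rangle,\qquad w_k>0.$$

We claim that some $T\in\mathcal T$ has $\operatorname{tr}T<-\theta\|T\|_1$, where $\|\cdot\|_1$ is the trace norm.

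Otherwise, apply the Hahn–Banach theorem to the finite sublinear function

$$T\mapsto\inf_{T'\in\mathcal T}\big(\theta\|T+T'\|_1+\operatorname{tr}T'\big).$$

This gives an operator $Q$ with $\|Q\|\le\theta$ such that $P=I+Q$ satisfies (13). The set of such $P$ is convex, compact in the weak operator topology, and invariant under conjugation by time shifts. By the Markov–Kakutani theorem it contains a time-invariant operator. This contradicts $\theta<\theta_\sigma$.

*Step 4: realization.* Take $T$ as in the claim, with all $z_k\ne0$. Let $b_1,\dots,b_d$ be an orthonormal basis of right singular vectors for the span of the $z_k$, with singular values $s_l\geq0$. For $\epsilon>0$ put

$$\xi_l=\sqrt{s_l+\epsilon}\;b_l,\qquad z_k=\sum_lc_{kl}\xi_l,\qquad v_l=\sum_kw_kc_{kl}\,G\phi_k(z_k),$$

where the second equation defines the $c_{kl}$. Then $v_l=Tb_l/\sqrt{s_l+\epsilon}$, so

$$\langle\xi,v\rangle=\operatorname{tr}T,\qquad\|\xi\|^2=\|T\|_1+d\epsilon,\qquad\|v\|^2\le\|T\|_1.$$

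For small $\epsilon$, it follows that $\langle\xi,v\rangle<-\theta\|\xi\|\,\|v\|$.

Keep $\xi$ fixed and perturb the $c_k$ to rational vectors. Also append, with small weights, the coordinate vectors of $\mathbb R^d$ and their pairwise sums. The strict inequality survives both changes. Now apply Theorem 1. By (5), the appended columns force $U^TU$ to be a positive multiple of $I$.

For $y=(U\otimes I)\xi$, the identities (4) give $\mathcal N(y)=(U\otimes I)v$. So $y$ and $\mathcal N(y)$ satisfy the same angle inequality. Multiplying all weights by the best positive constant gives $\kappa^2<1-\theta^2$. Letting $\theta\to\theta_\sigma$ completes the proof. ∎

The next result concerns consensus itself and needs neither A1 nor A2. It uses the fact that the realization is exact. Define the describing function

$$\hat\phi(v)=\frac1\pi\int_0^{2\pi}\phi(\operatorname{Re}ve^{j\alpha})\,e^{-j\alpha}\,d\alpha,\qquad v\in\mathbb C^n.$$

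**Corollary 1.** *Let $\phi$ be polynomial. Suppose that*

$$(j\omega I-A)v+\mu B\hat\phi(v)=0$$

*for some $\omega>0$, $\mu>0$ and $v\ne0$. Then some network with $\phi$ on every edge has a non-consensus solution that is exactly sinusoidal, with frequency $\omega$.*

*Proof.* Take $d=2$ and $\xi=(\operatorname{Re}ve^{j\omega t},\operatorname{Re}jve^{j\omega t})$. For $c(\alpha)=(\cos\alpha,\sin\alpha)^T$, the corresponding edge signal is $z_\alpha=\operatorname{Re}ve^{j(\omega t+\alpha)}$. Therefore

$$\frac\mu\pi\int_0^{2\pi}c(\alpha)\otimes\phi(z_\alpha)\,d\alpha=\mu\big(\operatorname{Re}\hat\phi(v)e^{j\omega t},\ \operatorname{Re}j\hat\phi(v)e^{j\omega t}\big).$$

The integrand is a trigonometric polynomial in $\alpha$ of degree at most $D=\deg\phi+1$. Start from $2D+1$ equally spaced nodes and move them slightly to rational points of the unit circle. The interpolatory quadrature on these nodes is exact in degree $D$, and its weights remain positive. With these nodes and weights, $\xi$ solves (3). The embedding in the proof of Theorem 2 gives the required solution. ∎

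### C. Illustrative Example

Let $A=0$ and $B=I_3$. For $\beta\ge0$ and a unit vector $p\in\mathbb R^2$ with quarter-turn $p^\perp$, consider

$$K_p=\begin{bmatrix}I_2&\beta p\\ \beta(p^\perp)^T&1\end{bmatrix}.$$

Every positive combination of these gains is a positive multiple of $I$ plus a nilpotent matrix. Used as a common gain, it gives consensus on every graph, whatever $\beta$ is.

A common quadratic storage function certifies mixing the gains only for $\beta<\sqrt2$. Indeed, averaging over rotations reduces it to $\operatorname{diag}(r,r,1)$, which requires $\beta^2(r^2+1)<4r$.

Multipliers give the exact range. Use the coordinates $v_\pm=(v_1\pm jv_2)/\sqrt2$ and $v_3$, and take

$$P=\operatorname{diag}(\epsilon-j,\,1,\,1).$$

For $\omega\ge0$ we have $\operatorname{Re}v^*Pj\omega v=\omega|v_+|^2\ge0$. For every $p$,

$$\operatorname{Re}v^*PK_pv\ge\epsilon|v_+|^2+|v_-|^2+|v_3|^2-\frac{\beta\epsilon}{\sqrt2}|v_+||v_3|-\beta|v_-||v_3|.$$

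This form is positive definite when $\beta<2$ and $\epsilon>0$ is small. Summing the forms over nodes and edges excludes imaginary disagreement modes. Continuation from $\beta=0$ then shows that $\{K_p\}$ is compatible.

Now take a triangle with unit weights, with the three vectors $p$ spaced by $120^\circ$. Its disagreement modes are $-3$ and $-3+\tfrac{3\beta}2(\pm1\pm j)$. Hence the library is compatible exactly when $\beta<2$.

## V. Conclusion

For identical linear agents on undirected graphs with arbitrary positive weights, incidence matrices are dynamically as rich as arbitrary rational matrices. Consensus on all graphs is therefore equivalent to convergence of all generalized edge dynamics. Multiplier tests are exact for finitely generated open cones of linear gains, and for the worst-case noise gain of Lipschitz laws under A1 and A2.

For general nonlinear laws, we have not reduced consensus alone, without a uniform gain bound, to a multiplier test. The realizing graphs may be very large and of high degree. Bounded-degree graphs, directed graphs and non-identical agents are not covered.
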